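# Tight Bounds for the Privacy-Utility Trade-off with Small Per-letter Leakage and Weakly Correlated Hidden Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy mechanism design problem is studied for $n$ independent pairs $(X_i,Y_i)$ on finite alphabets. An agent sees the useful data $Y$, but not the private data $X$, and discloses $U$. Every letter of $U$ must leave the posterior of $X$ within $\ell_1$ distance $\epsilon$ of the prior. Let $N=I(X;Y)$ and $L=\ln(1/\epsilon)$. We show that, up to a factor $1+o(1)$, the information about $Y$ that must be withheld is $(\sqrt N+\sqrt L)^2$ if $L\le N$, and $2N+2L$ if $L\ge N$. This holds uniformly in $n$ as $\epsilon$ and the largest per-sample correlation parameter $\rho$ tend to zero, provided that the per-sample marginals are bounded below, $N\ge1$, and $L\le N\rho^{-o(1)}$. The last condition cannot be relaxed to a fixed power of $\rho$. The main step is a soft covering converse that applies to arbitrarily weighted codes. The method also determines the optimal utility under the per-letter $\chi^2$ criterion within $o(1)$ nats, for $e^{-cn}\le\epsilon\le1$ with a source-dependent $c>0$. This second result needs no weak correlation. It holds for every i.i.d. source with dependent $X$ and $Y$ whose leakage matrix has no two columns with disjoint supports.

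## I. Introduction

The design of mechanisms that disclose useful data and protect correlated private data has been studied under several leakage measures [1]–[7]. In [1], the privacy funnel is introduced. In [2], the optimal mechanism under perfect privacy is obtained from a linear program, and in [3] the leakage is measured by the average total variation. Per-letter criteria, which constrain every disclosed letter separately, are studied in [4] for the $\chi^2$-divergence and in [5] for the $\ell_1$ distance.

In [6] and [7], Zamani, Oechtering and Skoglund bound the optimal utility under per-letter $\ell_1$ constraints when the private data is hidden from the agent and when it is observable. Their upper bound is $H(Y|X)+\epsilon^2/\min P_X$. It is the same in both scenarios, and it is tight as $\epsilon\to0$ when $X$ is a function of $Y$. For hidden data their lower bound comes from a linear program that is valid for sufficiently small $\epsilon$. For $n$ samples, this program has exponential size.

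We ask how much utility a small leakage costs when the private data is hidden. If $X$ is observable, the Strong Functional Representation Lemma (SFRL) [8] gives zero leakage while withholding only about $I(X;Y)$ nats. If $X$ is hidden, each posterior of $Y$ must be a soft covering code [9] for the channel $P_{X|Y}$, with arbitrary weights. The withheld information is the average entropy of these codes.

Random constructions for this task are well understood. In [10], an exponential bound on the $\ell_1$ distance is derived for random hashing. In [11], the exact exponent of random codebooks is found, and optimized codebooks are left as a harder problem. In [12], deterministic codes are shown to beat random ones for noiseless channels and at high rates, and a converse of sphere-packing type is given. In [13], it is noted that the optimality of the known privacy amplification exponents is not precisely understood even classically. The difficulty is that a codeword may raise the density of $X$ by much less than the prior density. A converse must then show that the other codewords cannot cancel this small excess.

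In this work, we prove such a converse and obtain two results.

First, consider independent pairs whose likelihood ratios $P_{X_iY_i}/(P_{X_i}P_{Y_i})$ are within $\rho$ of one and whose marginals are bounded below. Suppose that $\rho$ and $\epsilon$ are small, $N=I(X;Y)\ge1$, and $L=\ln(1/\epsilon)\le N\rho^{-\tau}$ for a small $\tau>0$. Theorem 1 shows that the least value of $H(Y|U)$ is, up to a factor close to one,

$$
\Gamma(N,L)\triangleq\inf_{1<\alpha\le2}\Big\{\alpha N+\frac{\alpha L}{\alpha-1}\Big\}=\begin{cases}(\sqrt N+\sqrt L)^2,&L\le N,\\ 2N+2L,&L\ge N.\end{cases}\tag{1}
$$

Thus access to the private data is worth about $\Gamma(N,L)-N$ nats. The rank of the leakage matrix, which decides whether perfect privacy is useful [2], plays no role at this order. For comparison, the usual threshold test on the information density gives only about $N+2\sqrt{NL}$. Theorem 1 is a privacy counterpart of the reliability function of very noisy channels [14].

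Second, consider a fixed i.i.d. source with dependent $X$ and $Y$, such that any two columns of the leakage matrix have overlapping supports. Theorem 2 gives the optimal utility under the $\chi^2$ criterion of [4] within $o(1)$ nats, for $e^{-cn}\le\epsilon\le1$. The leakage constraint costs exactly $2\ln(1/\epsilon)$. This resembles the entropy loss of extractors [15], but here the source is known and the mechanism may be tailored to it.

Both proofs use the fact that elementary symmetric polynomials of even degree are almost non-negative. Upper bounds on these polynomials appear in [16]. Combining pointwise positivity with positive definiteness is the idea of the linear programming bounds of coding theory. The closest precedents of Theorem 2 that we know are such bounds on undetected error probability [17] and on Gaussian energy [18]. The $\ell_1$ proof also uses hypercontractivity [19] and the change of channel from the sphere-packing bound [20].

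We do not determine the exact $\ell_1$ trade-off of a fixed source. The relative error in Theorem 1 vanishes only in the limit of weak correlation, and its thresholds are not optimized.

## II. System Model and Problem Formulation

Let $(X_i,Y_i)$, $1\le i\le n$, be independent pairs on finite alphabets, not necessarily identically distributed. Write $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$, and assume that $X$ and $Y$ are dependent. All entries of $P_{X_i}$ and $P_{Y_i}$ are at least $p>0$. Logarithms are natural, $U$ ranges over finite alphabets, and $d(P,Q)=\sum_x|P(x)-Q(x)|$. With $\ell_u=d(P_{X|U=u},P_X)$, the design problems are

$$
g_\epsilon=\sup_{\substack{X-Y-U\\ \ell_u\le\epsilon\ \forall u}}I(Y;U),\qquad
h_\epsilon=\sup_{\substack{P_{U|X,Y}\\ \ell_u\le\epsilon\ \forall u}}I(Y;U),
$$

$$
\bar g_\epsilon=\sup_{\substack{X-Y-U\\ \mathbb E\ell_U\le\epsilon}}I(Y;U),\qquad
g^\chi_\epsilon=\sup_{\substack{X-Y-U\\ \chi^2(P_{X|U=u}\|P_X)\le\epsilon^2\ \forall u}}I(Y;U).
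$$

**Remark 1.** The functions $g_\epsilon$ and $h_\epsilon$ are those of the second criterion in [6]. Up to normalization, $\bar g_\epsilon$ is studied in [3], and $g_\epsilon^\chi$ is studied in [4].

**Remark 2.** The first criterion in [6] is $P_U(u)\ell_u\le\epsilon$ for all $u$. For $\epsilon>0$, any mechanism satisfies it once each letter is split into enough copies. It is therefore a restriction only when $|\mathcal U|$ is bounded. In that case it implies $\mathbb E\ell_U\le|\mathcal U|\epsilon$, so upper bounds on $\bar g$ apply to it.

**Proposition 1.** We have $\bar g_\epsilon-\ln2\le g_\epsilon\le\bar g_\epsilon$.

*Proof.* Only the first inequality needs proof. Let $U$ be feasible for $\bar g_\epsilon$. The distributions $\mu$ on $\mathcal U$ with $\sum_u\mu(u)\ell_u=\mathbb E\ell_U$ form a polytope whose vertices have at most two atoms. Write $P_U$ as a mixture of vertices, and let $U'$ be the index of the vertex, generated from $U$. By convexity of $d$, every letter of $U'$ has leakage at most $\epsilon$. Moreover, $H(Y|U')\le H(Y|U)+H(U|U')\le H(Y|U)+\ln2$. ∎

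For single letters $a,b,b'$, define

$$
w_i(a,b)=\frac{P_{X_iY_i}(a,b)}{P_{X_i}(a)P_{Y_i}(b)}=1+\phi_i(a,b),\qquad \kappa_i(b,b')=\mathbb E[\phi_i(X_i,b)\phi_i(X_i,b')].
$$

Note that $\mathbb E\phi_i(X_i,b)=\mathbb E\phi_i(a,Y_i)=0$. Let $\rho_i=\max|\phi_i|$ and $\rho=\max_i\rho_i$, and put

$$
N=I(X;Y),\quad J=\tfrac12\sum_i\mathbb E\kappa_i(Y_i,Y_i),\quad L=\ln\tfrac1\epsilon,\quad S=2J+L .
$$

The definitions and the inequality $D\le\chi^2$ give

$$
|\kappa_i|\le\rho_i^2,\qquad \sum_i\rho_i^2\le\frac{2J}{p^2},\qquad N\le2J.\tag{2}
$$

For $\rho\le1/4$, a Taylor expansion gives $N=(1+O(\rho))J$. Constants in $O(\cdot)$ are absolute, except in Sections III-C and III-D, where they may depend on the source.

Let $w(x,y)=\prod_iw_i(x_i,y_i)$. For a distribution $Q$ on sequences $y$, put

$$F_Q(x)=\sum_yQ(y)w(x,y).$$

Norms of functions of $x$ are taken under $P_X$. If $X-Y-U$ and $Q=P_{Y|U=u}$, then $\ell_u=\|F_Q-1\|_1$ and $\chi^2(P_{X|U=u}\|P_X)=\|F_Q-1\|_2^2$.

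Finally, $\Gamma$ is non-decreasing, concave and homogeneous of degree one, and $N+L\le\Gamma(N,L)\le2N+2L$.

## III. Main Results

We begin with two lemmas that limit cancellation between codewords. Let $e_k$ denote the elementary symmetric polynomial of degree $k$.

**Lemma 1.** Let $k\ge2$ be even, let $a$ be a real vector with $s=\sum_ia_i$, and let $\beta>0$ satisfy $k\sum_ia_i^2\le\beta^2$ and $k|a_i|\le\beta$ for all $i$. Then

$$k!\,e_k(a)\ge(s/2)^k-(93\beta)^k .$$

*Proof.* See Appendix A. ∎

Fix a distribution $Q$ and a threshold $s_0>0$. For $B\subseteq\{1,\dots,n\}$ with complement $A$, define

$$
q_y(x_A)=Q(y)\prod_{i\in A}w_i(x_i,y_i),\qquad s_B(y,y')=\sum_{i\in B}\kappa_i(y_i,y_i'),
$$

$$
Z_B(x_A)=\Big(\sum_{y,y'}q_yq_{y'}\mathbf 1\{s_B(y,y')\ge s_0\}\Big)^{1/2}.
$$

Thus $Z_B^2$ is the weight, after $x_A$ is observed, of the pairs of codewords that shift the distribution of $X_B$ in similar directions. The next lemma shows that a small leakage forces this weight to be small.

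**Lemma 2.** Let $k\ge2$ be even, $r>2$, and $\beta=\max\{\rho\sqrt{2kJ}/p,\ k\rho^2\}$. For every $Q$ and $B$,

$$
\mathbb EZ_B(X_A)\le\Big(\frac{2rk}{ps_0}\Big)^{k/2}e^{2J/(p^2r)}\|F_Q-1\|_1^{1-2/r}+\Big(\frac{186\beta}{s_0}\Big)^{k/2}.\tag{3}
$$

*Proof.* Fix $x_A$. As a function of $x_B$, we have $F_Q=\sum_jf_j$, where

$$f_j=\sum_yq_y\,e_j\big((\phi_i(x_i,y_i))_{i\in B}\big).$$

The $f_j$ are orthogonal under $P_{X_B}$, and

$$\|f_k\|_2^2=\sum_{y,y'}q_yq_{y'}\,e_k\big((\kappa_i(y_i,y'_i))_{i\in B}\big).\tag{4}$$

By (2), Lemma 1 applies to every term of (4). Hence

$$(s_0/2)^kZ_B^2\le k^k\|f_k\|_2^2+(93\beta)^k\Big(\sum_yq_y\Big)^2.\tag{5}$$

We use the following form of hypercontractivity [19, Ch. 10]. Suppose that every outcome of every factor of a product space has probability at least $p$. If $f$ is a sum of functions of at most $k$ coordinates each, then $\|f\|_r\le(r/p)^{k/2}\|f\|_2$.

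Let $r'=r/(r-1)$. Since $\|f_k\|_2^2=\langle F_Q(x_A,\cdot)-1,f_k\rangle$, Hölder's inequality gives

$$\|f_k\|_2\le(r/p)^{k/2}\|F_Q(x_A,\cdot)-1\|_{r'}.$$

Take square roots in (5) and average over $X_A$. The sum $\sum_yq_y$ has mean one. By the inequalities of Jensen and Hölder, the mean of the last norm is at most

$$\|F_Q-1\|_{r'}\le\|F_Q-1\|_1^{1-2/r}\|F_Q-1\|_2^{2/r}.$$

Finally, $\|F_Q-1\|_2^2\le\|F_Q\|_2^2\le\prod_i(1+\rho_i^2)\le e^{2J/p^2}$. ∎

### A. Lower bound on $g_\epsilon$

The lower bound is the usual random coding argument, as in [10], [11], followed by Proposition 1.

**Proposition 2.** For $\rho<1$ and $0<\epsilon\le1$,

$$g_\epsilon\ge H(Y)-\Gamma\Big(\frac J{1-\rho},\,L+\ln4\Big)-\ln4 .$$

*Proof.* Let $U$ be a list of $M$ sequences. It contains $Y$ at a uniformly random position and independent samples from $P_Y$ elsewhere. The entries of $U$ are then i.i.d., and the posterior $Q$ of $Y$ is their empirical distribution. Thus $H(Y|U)\le\ln M$.

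Let $1<\alpha\le2$ and $J'=J/(1-\rho)$. By Taylor's theorem,

$$(1+\phi)^\alpha\le1+\alpha\phi+\frac{\alpha(\alpha-1)\phi^2}{2(1-\rho)}\quad\text{for }|\phi|\le\rho .$$

Hence, under $P_XP_Y$, we have $\mathbb E|w-1|^\alpha\le2\mathbb Ew^\alpha\le2e^{\alpha(\alpha-1)J'}$.

Independent centered variables satisfy $\mathbb E|\sum_j\xi_j|^\alpha\le2\sum_j\mathbb E|\xi_j|^\alpha$ [21]. Applying this for each $x$, we obtain

$$\mathbb E\ell_U\le\big(\mathbb E\|F_Q-1\|_\alpha^\alpha\big)^{1/\alpha}\le4\exp\Big(-\frac{\alpha-1}\alpha(\ln M-\alpha J')\Big).$$

For the best $\alpha$ and $M=\lceil e^{\Gamma(J',L+\ln4)}\rceil$, this is at most $\epsilon$. The rounding and Proposition 1 each cost at most $\ln2$. ∎

### B. Upper bounds on $g_\epsilon$ and $h_\epsilon$

In this part, fix $p$ and $\delta\in(0,1/10)$, and set

$$\tau=\delta/4,\qquad b=\delta/9,\qquad s_0=\delta^2J/4 .$$

We assume that

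$$N\ge1,\qquad L\le N\rho^{-\tau},\tag{6}$$

and that $\rho$ and $\epsilon$ are below thresholds depending only on $p$ and $\delta$. In particular, $J\ge1/2$ and $S\ge L$ is large. Here and in Appendix B, $o(1)$ tends to zero with $\max\{\rho,\epsilon\}$, uniformly in everything except $p$ and $\delta$. Define

$$\mathcal T=\Big\{y:\Big|\sum_i\kappa_i(y_i,y_i)-2J\Big|\le2\delta J\Big\},$$

$$\Theta_\alpha(R)=(\alpha-1)^2J+\tfrac12(R-\alpha^2J)^+ .$$

We call $Q$ *$R$-concentrated* if the set $\mathcal C=\{y\in\mathcal T:Q(y)\ge e^{-R}\}$ satisfies $Q(\mathcal C)\ge b$. The remaining mass of $Q$ is unrestricted.

**Lemma 3.** Let $Q$ be $R$-concentrated. Let $B$ be independent of $X$ and contain each index independently with probability $\delta$. Then, for every $\alpha\in[1,2]$,

$$\mathbb EZ_B(X_A)\ge e^{-\Theta_\alpha(R)-7\delta S}.$$

*Proof.* See Appendix B. ∎

Lemmas 2 and 3 give the soft covering converse.

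**Proposition 3.** If $Q$ is $R$-concentrated and $\|F_Q-1\|_1\le\epsilon/b$, then

$$L-10\delta S\le\Theta_\alpha(R)\quad\text{for all }\alpha\in[1,2].\tag{7}$$

*Proof.* In Lemma 2, let $r=2/(p^2\delta)$, and let $k$ be the least even integer with $k\ge4S/\ln(1/\rho)$. Then $k\le S$. By (2) and (6), $S/J\le4\rho^{-\tau}$.

We first show that

$$\Big(\frac{2rk}{ps_0}\Big)^{k/2}=\Big(\frac{8rk}{p\delta^2J}\Big)^{k/2}\le e^{\delta S}.$$

If $k=2$, the left side is at most $32r/(p\delta^2)$, which suffices because $S$ is large. If $k\ge4$, then $k\le8S/\ln(1/\rho)$. The base is then at most $\rho^{-\tau}$ for small $\rho$, and the power is at most $e^{4\tau S}=e^{\delta S}$.

Next, the choice of $r$ gives

$$e^{2J/(p^2r)}(\epsilon/b)^{1-2/r}\le b^{-1}e^{-L+\delta S}.$$

Finally, since $k/J\le4\rho^{-\tau}$, for small $\rho$ we have

$$\frac{186\beta}{s_0}=\frac{744}{\delta^2}\max\Big\{\frac\rho p\sqrt{\frac{2k}J},\ \frac{\rho^2k}J\Big\}\le\rho^{1/2}.$$

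The second term of (3) is therefore at most $\rho^{k/4}\le e^{-S}$. Altogether, $\mathbb EZ_B(X_A)\le e^{-L+3\delta S}$ for every fixed $B$. Averaging over $B$ and using Lemma 3 proves (7). ∎

**Remark 3.** The uniform distribution on any code of size $e^R$ inside $\mathcal T$ is $R$-concentrated. For $R\ge J$ and $\alpha=\min\{2,\sqrt{R/J}\}$, the right side of (7) equals $(\sqrt R-\sqrt J)^2$ if $R\le4J$, and $R/2-J$ otherwise. Thus, under the assumptions of this part, no such code beats the random coding exponent by more than $O(\delta S)$, on either side of the critical rate $4J$.

When $L$ is much smaller than $N$, we use the standard resolvability argument of [9].

**Lemma 4.** Every kernel $P_{U|X,Y}$ with $\mathbb E\ell_U\le\epsilon$ satisfies $H(Y|U)\ge N-3\delta S$.

*Proof.* Let $\mathcal A_u$ be the set of $x$ such that $P_{Y|U}(y|u)w(x,y)>e^{\delta S}$ for some $y$. Markov's inequality and a union bound give $P_X(\mathcal A_u)\le e^{-\delta S}$. Hence $\Pr(X\in\mathcal A_U)\le e^{-\delta S}+\epsilon=o(1)$.

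The variable $\ln w(X,Y)$ has mean $N$ and variance $O(J)$. By Chebyshev's inequality it exceeds $N-\delta S$ with probability $1-o(1)$. Thus the non-negative variable $-\ln P_{Y|U}(Y|U)$ is at least $N-2\delta S$ with probability $1-o(1)$. Since $N\le S$, the claim follows. ∎

We now combine the bounds.

**Theorem 1.** For all $p,\eta>0$ there exist $\rho_0,\epsilon_0,\tau>0$ with the following property. Let $(X_i,Y_i)$, $1\le i\le n$, be any number of independent pairs whose marginal probabilities are at least $p$. Suppose that $\rho\le\rho_0$, $0<\epsilon\le\epsilon_0$, $N\ge1$ and $L\le N\rho^{-\tau}$. Then

$$(1-\eta)\Gamma(N,L)\le H(Y)-\bar g_\epsilon\le H(Y)-g_\epsilon\le(1+\eta)\Gamma(N,L),\tag{8}$$

and

$$|H(Y)-h_\epsilon-N|\le\eta\,\Gamma(N,L).\tag{9}$$

*Proof.* We have $\Gamma(J,L)=(1+O(\rho))\Gamma(N,L)$ and $S/2\le\Gamma(J,L)\le2S$. Since $L$ is large, the last inequality in (8) follows from Proposition 2 and the homogeneity of $\Gamma$. The middle one is Proposition 1.

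For the first inequality, let $U$ be feasible for $\bar g_\epsilon$. We may assume $H(Y|U)\le2S$, since otherwise there is nothing to prove. Put $R=H(Y|U)+\delta S\le3S$. Markov's inequality gives

$$\Pr\big(P_{Y|U}(Y|U)\ge e^{-R}\big)\ge\frac{\delta S}R\ge3b,\qquad\Pr(\ell_U>\epsilon/b)\le b .$$

The variance of $\sum_i\kappa_i(Y_i,Y_i)$ is at most $2\rho^2J$, so $\Pr(Y\notin\mathcal T)\le b$ for small $\rho$. Hence some letter $u$ has $\ell_u\le\epsilon/b$ and an $R$-concentrated posterior. Therefore (7) holds. Put $L_1=L-10\delta S$.

- If $L_1>J$, the choice $\alpha=2$ gives $R\ge2J+2L_1$.
- If $0<L_1\le J$, every $\alpha\in[1,1+\sqrt{L_1/J})$ gives $R>\alpha^2J$. Thus $R\ge(\sqrt J+\sqrt{L_1})^2$.
- If $L_1\le0$, Lemma 4 gives $H(Y|U)\ge J-4\delta S$.

In all cases $H(Y|U)\ge\Gamma(J,L_1^+)-4\delta S$. By concavity,

$$\Gamma(J,L)-\Gamma(J,L_1^+)\le\Gamma(J,10\delta S)-J\le\big(2\sqrt{10\delta}+20\delta\big)S .$$

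Thus $H(Y|U)\ge(1-O(\sqrt\delta))\Gamma(J,L)$, and a small enough $\delta$ proves (8).

For (9), the SFRL [8] provides $U$ independent of $X$ with $H(Y|U)\le N+\ln(N+1)+4=N+o(S)$. Lemma 4 gives the reverse bound. ∎

**Corollary 1.** Let the pairs be i.i.d. with marginal probabilities at least $p$, $\rho\le\rho_0$ and $I=I(X_1;Y_1)>0$. Let $\epsilon=e^{-nE}$ with $0<E\le I\rho^{-\tau}$. Then, for all large $n$,

$$\Big|H(Y_1)-\frac{g_\epsilon}n-\Gamma(I,E)\Big|\le\eta\,\Gamma(I,E),$$

$$\Big|\frac{h_\epsilon-g_\epsilon}n-\big(\Gamma(I,E)-I\big)\Big|\le2\eta\,\Gamma(I,E).$$

### C. Special case: i.i.d. pairs and the $\chi^2$ criterion

Now fix an i.i.d. source, with no restriction on $\rho$, and let $n\to\infty$. The parameters of Section III-B are no longer in use. Write $\kappa=\kappa_i$ and, for letters $b,b'$,

$$K(b,b')=1+\kappa(b,b')=\sum_a\frac{P_{X_1|Y_1}(a|b)P_{X_1|Y_1}(a|b')}{P_{X_1}(a)}.$$

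We assume that

$$I(X_1;Y_1)>0\quad\text{and}\quad K(b,b')>0\ \text{ for all }b,b'.\tag{10}$$

The second condition says that no two columns of the leakage matrix have disjoint supports. Define

$$K_n(y)=\prod_iK(y_i,y_i),\qquad\theta(b)=1-\frac1{K(b,b)},\qquad\bar\theta=\mathbb E\theta(Y_1)>0,$$

and let $\mathcal G=\{y:\sum_i\theta(y_i)\ge n\bar\theta/2\}$. By Hoeffding's inequality, $\Pr(Y\notin\mathcal G)\le e^{-n\bar\theta^2/2}$.

For independently drawn codewords, the expected $\chi^2$-divergence is bounded by the sum of the diagonal terms. The next lemma shows that no code does noticeably better.

**Lemma 5.** Under (10) there is $c_0>0$ such that, for all large $n$ and every $Q$,

$$(1-e^{-c_0n})\sum_{y\in\mathcal G}Q(y)^2K_n(y)\le(1+e^{-c_0n})\|F_Q-1\|_2^2+e^{-c_0n}.$$

*Proof.* See Appendix C. ∎

**Theorem 2.** For every i.i.d. source satisfying (10) there is $c>0$ such that, uniformly over $e^{-cn}\le\epsilon\le1$,

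$$g^\chi_\epsilon=n\big(H(Y_1)-\mathbb E\ln K(Y_1,Y_1)\big)-2\ln\frac1\epsilon+o(1).$$

*Proof.* Write $D_2=\mathbb E\ln K(Y_1,Y_1)$ and take $c=c_0/4$.

Let $U$ be feasible. Averaging Lemma 5 over its posteriors gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}(Y)P_{Y|U}(Y|U)K_n(Y)\big]\le(1+o(1))\epsilon^2 .$$

Jensen's inequality, conditionally on $Y\in\mathcal G$, then gives

$$H(Y|U)\ge\mathbb E\big[\mathbf 1_{\mathcal G}(Y)\ln K_n(Y)\big]+2L\Pr(Y\in\mathcal G)-o(1).$$

Both $\ln K_n$ and $L$ are $O(n)$, and $\Pr(Y\notin\mathcal G)$ is exponentially small. Hence $H(Y|U)\ge nD_2+2L-o(1)$.

For the other direction, let $P_t$ be the probability of the type class $t$, and let $K_t$ be the value of $K_n$ on it. Draw $M_t=\lceil P_tK_t/\epsilon^2\rceil$ independent uniform members of each class, and give each the weight $P_t/M_t$. The resulting $Q$ has $\mathbb EF_Q=1$, and by independence

$$\mathbb E\|F_Q-1\|_2^2\le\sum_t\frac{P_t^2K_t}{M_t}\le\epsilon^2 .$$

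Fix a realization with $\|F_Q-1\|_2\le\epsilon$. Its entropy satisfies

$$H(Q)\le\sum_tP_t\ln\frac{M_t}{P_t}\le nD_2+2L+\sum_tP_t\ln\Big(1+\frac1{P_tK_t}\Big).$$

For a class inside $\mathcal G$, the term in the last sum is at most $1/K_t\le e^{-n\bar\theta/2}$, because $\ln K(b,b)\ge\theta(b)$. For any other class it is at most $\sqrt{P_t}$, because $K_t\ge1$ and $\ln(1+z)\le\sqrt z$. There are polynomially many types, so the sum is $o(1)$.

Let $U$ be a uniformly random permutation of the coordinates, and let $Y$ be obtained by applying $U$ to an independent sample from $Q$. Since $Q$ gives each class the mass $P_t$, we have $Y\sim P_Y$. This defines a kernel $P_{U|Y}$. Each posterior is a permuted copy of $Q$, so each letter meets the constraint, and $H(Y|U)=H(Q)$. ∎

**Remark 4.** The support condition in (10) cannot simply be dropped. If $X_1$ is a non-constant function of $Y_1$, then $D_2=H(X_1)$. The utility $nH(Y_1|X_1)$ is then attained with zero leakage [22], so the term $2\ln(1/\epsilon)$ is absent.

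### D. Example

Let $X_i$ and $Y_i$ be uniform on $\{-1,1\}$ with correlation $\rho\in(0,1)$, so that $\phi_i(a,b)=\rho ab$. For every such $\rho$ and $e^{-cn}\le\epsilon\le1$, Theorem 2 gives

$$g_\epsilon^\chi=n\ln\frac2{1+\rho^2}-2\ln\frac1\epsilon+o(1).$$

For small $\rho$ and large $N\approx n\rho^2/2$, take $\epsilon=e^{-N}$ in Theorem 1. An agent who sees $X$ withholds about $N$ nats, while an agent who does not must withhold about $4N$ nats.

This source also shows that the range of $L$ in Theorem 1 is essentially the largest possible. Identify sequences with vectors in $\mathbb F_2^n$, and let $U$ be the coset of a linear code $C$ that contains $Y$. Parseval's identity gives, for every $u$,

$$\ell_u^2\le\chi^2(P_{X|U=u}\|P_X)=\sum_{z\in C^\perp\setminus\{0\}}\rho^{2|z|},$$

where $|z|$ is the Hamming weight.

Let $\rho^2\le\omega\le1/2$, and let $h$ be the binary entropy function. Generate $C$ by $\lceil nh(\omega)/\ln2\rceil+2$ independent uniform vectors. Each $z\ne0$ then lies in $C^\perp$ with probability at most $e^{-nh(\omega)}/4$. At most $e^{nh(\omega)}$ vectors have weight at most $\omega n$, and the Chernoff bound gives

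$$\sum_{j>\omega n}\binom nj\rho^{2j}\le e^{nh(\omega)}\rho^{2\omega n}.$$

Hence, with probability at least $1/2$, the dual code has no non-zero word of weight at most $\omega n$ and $\ell_u\le\rho^{\omega n}$ for all $u$. Moreover, $H(Y|U)\le nh(\omega)+O(1)$.

Now fix $\tau\in(0,1)$, and put $E=I(X_1;Y_1)\rho^{-\tau}$ and $\omega=E/\ln(1/\rho)$. The leakage is at most $e^{-nE}$. As $\rho\to0$, we have $h(\omega)\sim(2-\tau)E$, whereas $\Gamma(I(X_1;Y_1),E)\sim2E$. Thus the lower bound in (8) fails at $L=N\rho^{-\tau}$ whenever $\tau>2\eta$.

## Appendix A

We prove Lemma 1. Since $k$ is even, we may assume $s\ge0$.

Suppose first that $s\ge4\beta$. We show by induction that $l\,e_l\ge(s/2)e_{l-1}>0$ for $1\le l\le k$. This is clear for $l=1$. For $j\ge2$, the power sums $m_j=\sum_ia_i^j$ satisfy $|m_j|\le\beta^j/k^{j-1}$. The induction hypothesis gives $0<e_{l-j}\le(2k/s)^{j-1}e_{l-1}$ for $2\le j\le l$. By Newton's identity,

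$$l\,e_l=s\,e_{l-1}+\sum_{j=2}^l(-1)^{j-1}m_je_{l-j}\ge e_{l-1}\Big(s-\beta\sum_{j\ge2}(2\beta/s)^{j-1}\Big)\ge(s-\beta)e_{l-1}.$$

This completes the induction and gives $k!\,e_k\ge(s/2)^k$.

Suppose next that $s<4\beta$. For complex $z$ we have $|1+a_iz|^2\le\exp(2a_i\operatorname{Re}z+a_i^2|z|^2)$. On the circle $|z|=k/\beta$ this gives $|\prod_i(1+a_iz)|\le e^{9k/2}$. Cauchy's estimate for the coefficient of $z^k$ yields

$$k!\,|e_k|\le k^k(\beta/k)^ke^{9k/2}\le(91\beta)^k .$$

Since $(s/2)^k\le(2\beta)^k$ and $91^k+2^k\le93^k$, the lemma follows. ∎

## Appendix B

We prove Lemma 3. The idea is to pass the code through a channel whose correlation is $\alpha$ times that of $P_{X|Y}$. Either single codewords then have enough posterior weight, or two posterior samples are aligned with constant probability.

*The auxiliary channel.* Let $v_i=1+\alpha\phi_i$, which is at least $1/2$ for $\rho\le1/4$. Draw $\tilde Y$ from $\tilde Q=Q(\cdot|\mathcal C)$. Given $\tilde Y$, draw the $\tilde X_i$ independently from $P_{X_i}(\cdot)v_i(\cdot,\tilde Y_i)$. Let $B$ be independent of $(\tilde X,\tilde Y)$. Given $B$, the density of $\tilde X_A$ with respect to $P_{X_A}$ and the posterior of $\tilde Y$ are

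$$G(x_A)=\sum_y\tilde Q(y)\prod_{i\in A}v_i(x_i,y_i),\qquad\pi(y)=\frac{\tilde Q(y)\prod_{i\in A}v_i(x_i,y_i)}{G(x_A)}.$$

Let $\tilde Y'$ be a conditionally independent copy of $\tilde Y$ given $(B,\tilde X_A)$. We write $\tilde{\mathbb E}$ for expectations in this experiment.

*Regular codewords.* Call $y\in\mathcal C$ regular for $(B,x_A)$ if

$$\sum_{i\in A}\ln v_i\ge\alpha^2J-6\delta S,\qquad\sum_{i\in A}\ln\frac{v_i}{w_i}\le(\alpha-1)^2J+2\delta S,\qquad s_B(y,y)\ge s_0,\tag{11}$$

where $v_i$ and $w_i$ are evaluated at $(x_i,y_i)$.

Condition on $\tilde Y=y$ and put $t_i=\kappa_i(y_i,y_i)$. By Taylor expansion, $\ln v_i$ has mean $(\alpha^2/2+O(\rho))t_i$, and $\ln(v_i/w_i)$ has mean $((\alpha-1)^2/2+O(\rho))t_i$. Both have second moment $O(t_i)$.

Since $y\in\mathcal T$, the first sum in (11) has mean at least $\alpha^2J-5\delta S$, and the second has mean at most $(\alpha-1)^2J+\delta S$. Both have variance $O(J)$. The variable $s_B(y,y)$ has mean at least $\delta J\ge4s_0$ and variance at most $4\rho^2J$. By Chebyshev's inequality, $\tilde Y$ is regular with probability $1-o(1)$. The same holds for $\tilde Y'$.

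*Change of measure.* Let $\Pi$ be the conditional probability, given $(B,\tilde X_A)$, that $\tilde Y$ and $\tilde Y'$ are both regular and $s_B(\tilde Y,\tilde Y')\ge s_0$. Every regular $y$ satisfies

$$q_y\ge b\,e^{-(\alpha-1)^2J-2\delta S}\,G\,\pi(y).$$

Keeping only the regular pairs in $Z_B$, and using that $G$ is the density of $\tilde X_A$, we get

$$\mathbb EZ_B(X_A)\ge b\,e^{-(\alpha-1)^2J-2\delta S}\ \tilde{\mathbb E}\sqrt\Pi.\tag{12}$$

We distinguish two cases according to the value of $\Lambda=\tilde{\mathbb E}\ln G(\tilde X_A)$.

*Case 1: $\Lambda\le2\delta J$.* Since $z\ln z\ge-1$, we have $\tilde{\mathbb E}(\ln G)^+\le\delta S+1$. Thus $\ln G\le2\delta S+2$ with probability at least $1/2$. With probability $1-o(1)$, the regular codewords have $\pi$-mass at least $1/2$. Both events hold with probability at least $1/4$. On them, every regular $y$ satisfies

$$\pi(y)\ge e^{-R+\alpha^2J-8\delta S-2}.$$

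By the last condition in (11), $\Pi\ge\sum_{y\text{ regular}}\pi(y)^2$. Hence

$$\tilde{\mathbb E}\sqrt\Pi\ge\tfrac1{16}\,e^{-\frac12(R-\alpha^2J)-4\delta S}.\tag{13}$$

*Case 2: $\Lambda>2\delta J$.* For a fixed set $T$ and $i\notin T$, let $d_i(T)=\tilde{\mathbb E}D(P_{\tilde X_i|\tilde X_T}\|P_{X_i})$. This is non-negative and, by convexity, non-decreasing in $T$. For each fixed $A$, the chain rule gives

$$D(P_{\tilde X_A}\|P_{X_A})=\sum_{i\in A}d_i\big(A\cap\{1,\dots,i-1\}\big)\le\sum_{i=1}^nd_i(A\setminus\{i\}).$$

The left side has mean $\Lambda$. The event $\{i\in B\}$ has probability $\delta$ and is independent of $A\setminus\{i\}$. Therefore $\tilde{\mathbb E}\sum_{i\in B}d_i(A)\ge\delta\Lambda$.

For $i\in B$, the conditional density of $\tilde X_i$ given $(B,\tilde X_A)$ is $1+\alpha\sum_y\pi(y)\phi_i(\cdot,y_i)$. The inequality $D\le\chi^2$ then gives $d_i(A)\le\alpha^2\,\tilde{\mathbb E}[\kappa_i(\tilde Y_i,\tilde Y_i')\mid B]$. Thus

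$$\tilde{\mathbb E}\,s_B(\tilde Y,\tilde Y')\ge\delta\Lambda/4\ge2s_0 .$$

For $y,y'\in\mathcal T$, the Cauchy–Schwarz inequality gives $s_B(y,y')\le4J$. Hence $s_B(\tilde Y,\tilde Y')\ge s_0$ with probability at least $s_0/(4J)=\delta^2/16$, and

$$\tilde{\mathbb E}\sqrt\Pi\ge\tilde{\mathbb E}\,\Pi\ge\delta^2/16-o(1).\tag{14}$$

Insert (13) or (14) into (12). Since $S$ is large, the remaining constant factor is at least $e^{-\delta S}$, and the lemma follows. ∎

## Appendix C

We prove Lemma 5. Define the polynomials

$$\Phi_{y,y'}(t)=\prod_i\big(1+t\kappa(y_i,y_i')\big),\qquad\Phi(t)=\sum_{y,y'}Q(y)Q(y')\Phi_{y,y'}(t).$$

Identity (4) holds in every degree. With $A=\emptyset$, it shows that the coefficients of $\Phi$ are non-negative. Moreover, $\Phi(0)=1$ and $\Phi(1)=1+\|F_Q-1\|_2^2$.

By (10), $a_*=\max_{b,b'}|\kappa(b,b')|/\min\{1,K(b,b')\}$ is finite and positive. Choose $\gamma\in(0,1)$ so small that $93e\,a_*\sqrt{5\gamma/\bar\theta}\le1/e$. Let $k$ be the largest even integer with $k\le\gamma n\bar\theta/4$. For large $n$ we have $k\ge\gamma n\bar\theta/5$. Put $c_0=\gamma\bar\theta/16$, and consider the linear functional

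$$\mathcal R[f]=\int_{1-\gamma}^1\frac{(1-t)^{k-1}}{(k-1)!}f^{(k)}(t)\,dt .$$

Taylor's formula at $1-\gamma$ gives $\mathcal R[t^j]=\Pr(\mathrm{Bin}(j,\gamma)\ge k)$. This is at most one, and it vanishes for $j=0$. Hence

$$\mathcal R[\Phi]\le\|F_Q-1\|_2^2.\tag{15}$$

*Diagonal terms.* The polynomial $\Phi_{y,y}/K_n(y)$ is the generating function of a sum of independent Bernoulli variables with means $\theta(y_i)$. Thus $\mathcal R[\Phi_{y,y}]=K_n(y)\Pr(W_y\ge k)\ge0$, where $W_y$ is a sum of independent Bernoulli variables with means $\gamma\theta(y_i)$. For $y\in\mathcal G$ we have $\mathbb EW_y\ge\gamma n\bar\theta/2\ge2k$. The Chernoff bound gives

$$\mathcal R[\Phi_{y,y}]\ge(1-e^{-c_0n})K_n(y),\qquad y\in\mathcal G.\tag{16}$$

*Off-diagonal terms.* For $t\in[0,1]$ we have $\Phi_{y,y'}(t)>0$ and

$$\Phi^{(k)}_{y,y'}(t)=k!\,e_k(a)\,\Phi_{y,y'}(t),\qquad a_i=\frac{\kappa(y_i,y_i')}{1+t\kappa(y_i,y_i')},\qquad|a_i|\le a_* .$$

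Lemma 1 with $\beta=a_*\sqrt{kn}$ gives $k!\,e_k(a)\ge-(93a_*\sqrt{kn})^k$. Since $\Phi(t)\le\Phi(1)$, we obtain

$$\sum_{y\ne y'}Q(y)Q(y')\mathcal R[\Phi_{y,y'}]\ge-\frac{\gamma^k}{k!}\big(93a_*\sqrt{kn}\big)^k\Phi(1)\ge-e^{-k}\Phi(1)\ge-e^{-c_0n}\Phi(1).\tag{17}$$

The middle step uses $k!\ge(k/e)^k$ and the choice of $\gamma$. Combining (15), (16) and (17) proves the lemma. ∎
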